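# Running-Time Lower Bounds for Bilinear Saddle-Point Problems with Entrywise Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex-concave bilinear saddle-point problems in the cost model of Balamurugan and Bach: reading a matrix entry takes unit time, and a proximal step takes time linear in the dimension $d$. For a matrix with $N$ stored entries and condition number $L$, accelerated variance reduction runs in time $\tilde O(NL)$ and stores a few vectors. We prove that every randomized algorithm with $\tilde O(d)$ bits of memory needs time $\tilde\Omega(\min\{NL,d^2\})$, so this running time is optimal whenever it is at most quadratic in $d$. Moreover, (a) the bound allows arbitrary computation and fully adaptive reads of single entries, (b) it extends to a trade-off between time and memory, and (c) for dense matrices, $\tilde\Omega(L)$ passes are needed unless the algorithm makes $\tilde\Omega(d)$ proximal calls.

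## 1 Introduction

Variance reduction methods replace products with a data matrix by cheaper random estimates. Balamurugan and Bach [1] extended them to saddle-point problems, in order to handle non-separable losses and regularizers. A basic case is

$$\min_{x\in\mathbb R^d}\ \max_{y\in\mathbb R^n}\ \ f(x)+y^\top Kx-\tfrac12\|y\|^2, \tag{1}$$

that is, least squares with a regularizer $f$ known through its proximal operator. Their "individual split" samples single entries of $K$, and their guarantees are running times.

Oracle lower bounds do not tell us whether these running times can be improved. Under the individual split, each component is one number, and one pass reveals them all. To go further, one must show that an algorithm has to read the same numbers many times, although nothing obliges it to compute any particular product with $K$. Our contributions are as follows.

- In Section 3, we prove a trade-off between entries read, memory and proximal calls. With nearly linear memory, it determines the running time as $\tilde\Theta(NL)$ throughout the range $NL\le d^2$. To our knowledge, no bound on the product of $N$ and $L$ was known under adaptive entrywise access.
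- We show that, for dense and nearly square matrices, the number of entries read by accelerated SVRG [1] is optimal among nearly-linear-memory algorithms that make at most $d/\mathrm{polylog}(d)$ proximal calls.
- In Section 4, we describe the hard instances. Their analysis allows the proximal calls to exchange much more information than the matrix contains, which is needed to obtain a bound on time.

## 2 Saddle-Point Problems with Entrywise Access

We write $\ell=\lceil\log_2 d\rceil$, and tildes hide powers of $\ell$. We consider Eq. (1) under the following assumptions.

**(A) Problems.** We have $n=d/2$, and $f$ is closed and 1-strongly convex. The matrix $K$ is block diagonal with blocks of size $s\times 2s$, where $4s$ divides $d$, so it has $N=sd$ stored entries. It satisfies $\|K\|_{\rm op}\le L$. The saddle point $(x_*,y_*)$ has norm between $1/d$ and $1$. A point $(x,y)$ has *precision* $\varepsilon$ if
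$$\|x-x_*\|^2+\|y-y_*\|^2\le\varepsilon\,(\|x_*\|^2+\|y_*\|^2).$$

**(B) Access.** A *read* returns one entry of $K$ exactly. A *call* at $x'$ with step $\theta>0$ returns a point within distance $2^{-B}(1+\|x'\|)$ of
$$\arg\min_x\ \theta f(x)+\tfrac12\|x-x'\|^2.$$
Here $B$ plays the role of the word size. The algorithm must work whichever admissible points are returned.

**(C) Memory.** Between operations, the algorithm keeps a state of $S$ bits. It has free access to a read-only random seed. The next operation and the final output are arbitrary measurable functions of the state and the seed. The next state is an arbitrary measurable function of the state, the seed and the answer.

The *running time* of an algorithm making $R$ reads and $q$ calls is $R+dq$. All other computation is free. Assumption (A) describes a subclass of the problems of [1], with $\lambda=\gamma=1$, so our lower bounds hold for their class too.

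### 2.1 Existing algorithms

Accelerated batch methods [2] reach constant precision in $O(L)$ iterations, each with $O(N)$ reads and one call. Finite precision causes no difficulty. For example, Tseng's iteration [3] with step $1/(2L)$ contracts the squared distance to the solution by $1-1/(2L)$. Rounding errors are therefore amplified by $O(L)$, and $B=O(\ell)$ and $S=O(d\ell)$ suffice.

Accelerated SVRG with the individual split [1] also runs in time $\tilde O(NL)$ on this class. For dense matrices, its bound is
$$\tilde O\big(nd+\sqrt{nd\max\{n,d\}}\,\|K\|_F\big). \tag{2}$$
Later methods [4, 5, 6] remove logarithms and exploit numerical sparsity, but do not improve on $NL$ in the worst case.

### 2.2 Existing lower bounds

**Oracle complexity.** The number of matrix-vector products needed is well understood [7, 8, 9], as is the number of component evaluations for general finite sums [10, 11, 12]. These proofs rely on part of the input staying hidden, so they cannot force more than $N$ reads. Entrywise access can also be strictly faster than access through products [9].

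**Bounded memory.** Memory-query trade-offs [13, 14] count oracle calls for non-smooth problems, and the regression bounds of [15, 16] concern a single pass over a stream. Sharan, Sidford and Valiant [16] ask what happens when the data sit in read-only memory and can be read again. Our result is of this kind. It uses a black-box regularizer, so it does not settle their question for plain regression.

**Time-space trade-offs.** The closest techniques are those for matrix-vector multiplication [17, 18, 19, 20]. In particular, Chakraborty, Kamma and Larsen [19] show that a Boolean product with a stored $d\times d$ matrix needs $\Omega(d^3/S)$ reads, given $d\le S\le d^2/4$ auxiliary bits. We borrow from this literature the division of a computation into stages, and the use of many products to overcome the stored bits. Treating oracle queries as outputs of the algorithm comes from [13].

| Method or bound | Running time |
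|---|---|
| Forward-backward, or SVRG with the individual split [1] | $NL^2$ |
| Accelerated batch method [2], or accelerated SVRG [1] | $NL$ |
| Cost of one pass and $L$ proximal calls | $N+dL$ |
| **Lower bound (Corollary 2)** | $NL$ |

*Table 1: Worst-case running times under (A)-(B)-(C), for $S=\tilde O(d)$ and $NL\le d^2$. Logarithmic factors are omitted.*

## 3 Lower Bound: Reads, Memory and Proximal Calls

The following theorem is proved in Appendices A to E.

**Theorem 1.** *There are universal constants $c_0,\varepsilon_0>0$ with the following property. Assume (A)-(B)-(C), with*
$$B\ge \ell,\qquad dB\le S\le \frac{c_0N}{\ell^4},\qquad \frac{\ell^5}{c_0}\le L\le \frac{c_0d}{\ell}.$$
*Suppose that an algorithm makes at most $q$ calls and $R$ reads, and reaches precision $\varepsilon_0$ with probability at least $1/2$ on every problem. Then*
$$q\ \ge\ \frac{c_0\,d}{B\ell^4}\qquad\text{or}\qquad R\ \ge\ \frac{c_0\,NL}{\ell^{14}}\cdot\frac dS .$$

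**Corollary 2.** *For every $a\ge1$ there is $a'$ such that, if $S\le d\ell^a$, $B\le\ell^a$ and $s,L\ge\ell^{a'}$, then every such algorithm has worst-case running time at least $\min\{NL,d^2\}/\ell^{a'}$.*

To obtain the corollary, increase $B$ to $\ell^a$ and $S$ to $d\ell^a$, and decrease $L$ to $c_0d/\ell$ if it is larger.

**Sparse matrices.** When $sL\le d$, the corollary matches the upper bounds, with no restriction on the number of calls. For example, take $s=L=\sqrt d$. Reading the data takes time $d^{3/2}$, and so does making $L$ calls, but solving the problem takes time $\tilde\Theta(d^2)$.

**Dense matrices.** For $s=d/4$, our instances have $N=nd/2$ and $\|K\|_F=\Theta(\sqrt d\,L)$, so Eq. (2) is $\tilde O(NL)$. Theorem 1 shows that this many reads are necessary, up to logarithms, for algorithms with $\tilde O(d)$ memory and at most $d/\mathrm{polylog}(d)$ calls. This covers SVRG with large mini-batches. It does not cover variants that make a call after every dense row.

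## 4 Hard Instances

Let $m=d/4$, and identify $\mathbb R^d$ with $\mathbb C^m\times\mathbb C^m$ and $\mathbb R^n$ with $\mathbb C^m$. We draw three independent objects.

- A real skew-symmetric $m\times m$ matrix $J$, block diagonal with $s\times s$ blocks. Its entries above the diagonal within the blocks are $\tau\xi_l/\sqrt s$, where $\xi$ is a standard Gaussian vector and $\tau\in(0,2)$ is fixed in Lemma 3.
- A Haar-distributed unitary $m\times m$ matrix $H$.
- A uniformly random unit vector $b\in\mathbb R^d$.

With $\iota_F$ the convex indicator of the subspace $F=\{(Hz,z):z\in\mathbb C^m\}$, we set
$$K(x_1,x_2)=\tfrac{L}{13}\big[(I-J)x_1-(I+J)x_2\big],\qquad f(x)=\tfrac12\|x-b\|^2+\iota_F(x).$$
After reordering the real coordinates, $K$ has the pattern required in (A). Define
$$Q=(I+J)^{-1}(I-J),\qquad U=QH,\qquad \rho=1-1/L,\qquad X=(I-\rho U)^{-1}.$$
Then $K(Hz,z)=\frac L{13}(I+J)(U-I)z$. A solver must find an approximate fixed vector of the unitary matrix $U$. Calls give products with $H$ and $H^*$, while products with $Q$ require reads.

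**Measuring progress.** Let $X_j$ be the conditional expectation of $X$ given all of $K$ and the first $j$ calls. This matrix martingale starts at $I$, and success requires its norm to reach order $L$. We show that a stage with few reads and about $d/L$ calls moves it by only $\tilde O(\sqrt L)$. Hence $\tilde\Omega(L)$ stages are needed.

**Forgetting earlier calls.** The earlier queries may encode all of $K$, and a new query might become useful only in combination with them. We show that one such combination can be fixed in advance. We then continue the run many times, with rank-one changes of $H$ that leave the past intact. Progress in all the continuations would approximate many products with $Q$ from few reads, which is impossible.

## 5 Conclusion

With nearly linear memory and a black-box regularizer, the running time $NL$ is optimal up to logarithms whenever $NL\le d^2$, even under adaptive entrywise access. We do not know whether the factor $d/S$ is tight for larger memories. We also prove no running-time bound above $d^2$. This would need a different construction, since $O(d)$ calls determine our regularizer.

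## References

[1] P. Balamurugan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NIPS, 2016.

[2] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.

[3] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim., 2000.

[4] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[5] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. FOCS, 2020.

[6] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[7] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.

[8] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

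[9] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[11] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. JMLR, 2024.

[12] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[14] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

[15] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[16] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

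[17] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.

[18] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. JCSS, 1991.

[19] D. Chakraborty, L. Kamma, K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. STOC, 2018.

[20] S. Garg, S. He, Y. Li, P. Papakonstantinou, X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[22] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

[23] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[24] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

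---

# Supplementary material

## A Formalization through Unitary Matrices

The letters $c,C$ denote positive universal constants, which may change from line to line and do not depend on $c_0$. We choose $c_0$ last. The hypotheses then force $d$, $s/\ell$, $L$ and $m/L$ to be large. Matrix norms are operator norms unless marked otherwise. A *Gaussian vector of $\mathbb C^m$* is a circular complex Gaussian vector with covariance $I/m$.

Besides standard bounds on the extreme singular values of Gaussian matrices, we use three published facts.

- **Transport** [21]. Let $\nu$ be a standard Gaussian measure conditioned on an event of probability $p$. There is a map $\Phi$ that sends a standard Gaussian vector $v$ to the law $\nu$, whose $i$-th coordinate depends only on $v_1,\dots,v_i$, and such that $\mathbb E\|\Phi(v)-v\|^2\le2\log(1/p)$. This is the increasing triangular map. The bound is Talagrand's one-dimensional inequality, summed by the chain rule.
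- **Sub-Gaussian vectors** [22]. If $\mathbb Ee^{\langle a,v\rangle}\le e^{\|a\|^2/2}$ for all $a$, then for any real matrix $\Psi$, we have $\|\Psi v\|\le\|\Psi\|_F+\sqrt{2x}\,\|\Psi\|$ with probability at least $1-e^{-x}$.
- **Matrix martingales.** For $m\times m$ martingale differences,
$$\mathbb E\Big\|\sum_e\Delta_e\Big\|^2\le C\log m\sum_e\mathbb E\|\Delta_e\|^2. \tag{3}$$
This follows from the uniform smoothness of the Schatten norm of index $\log m$ [23].

We argue by contradiction, and fix a successful algorithm that violates both conclusions of Theorem 1. By adding counters and dummy calls, we may assume that it has at most $2S$ bits, and that it makes exactly $q$ calls and at most $R$ reads, whatever answers it receives.

### A.1 Properties of the instance

**Lemma 3.** *The matrix $Q=Q(\xi)$ is orthogonal and block diagonal, and*
$$\|Q(\xi)-Q(\xi')\|_F\le6\|\xi-\xi'\|/\sqrt s.$$
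*There is $\tau\in(0,2)$ for which $\mathbb EQ=0$.*

*Proof.* The matrix $Q=2(I+J)^{-1}-I$ is the Cayley transform of a skew-symmetric matrix. The Lipschitz bound follows from the resolvent identity and $\|(I+J)^{-1}\|\le1$.

The blocks are identically distributed and invariant under orthogonal conjugation, so $\mathbb EQ=\vartheta(\tau)I$. The function $\vartheta$ is continuous, and $\vartheta(0)=1$. By the semicircle law, $\vartheta(2)\to(\sqrt{17}-5)/4<0$ as $s\to\infty$. Hence $\vartheta$ vanishes in $(0,2)$. ∎

**Lemma 4.** *There are universal $\varepsilon_0,c_1>0$ such that, with probability at least $0.9$, the instance satisfies (A) and has the following property. If $((x_1,x_2),y)$ has precision $\varepsilon_0$, then $z=x_2/\|x_2\|$ satisfies*
$$z^*(X+X^*-I)z\ge c_1L. \tag{4}$$

*Proof.* A block of $J$ has the law of $\tau(\Xi-\Xi^\top)/\sqrt{2s}$, where $\Xi$ is a standard Gaussian matrix. Thus $\|J\|\le9$ except with probability $me^{-s/2}$. In that case, all singular values of $K$ lie in $[L/13,L]$.

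Parametrize $F$ isometrically by $z\mapsto(Hz,z)/\sqrt2$. In these coordinates, $K$ becomes $A=\frac{L}{13\sqrt2}(I+J)(U-I)$, and
$$\tfrac L{19}\|(U-I)z\|\le\|Az\|\le L\|(U-I)z\|.$$
Let $\beta$ be the coordinates of the projection of $b$ on $F$. The solution is $z_*=(I+A^*A)^{-1}\beta$ and $y_*=Az_*$, so
$$\|x_*\|^2+\|y_*\|^2=\beta^*(I+A^*A)^{-1}\beta .$$
This lies in $[d^{-2},1]$ when $\|\beta\|\ge1/2$, which fails with probability at most $e^{-cm}$.

We next compare this quantity with $\|z_*\|^2$. Their ratio depends on $\beta$ only through its direction, which is uniform and independent of $A$. For this comparison we may therefore take $\beta$ standard complex Gaussian. The matrix $U$ is Haar, so its eigenvalues have uniform intensity on the circle, and $\mathbb E\,\beta^*(I+A^*A)^{-1}\beta\le Cm/L$.

The eigenangles of $U$ form a determinantal process [24]. Their number in $[-1/L,1/L]$ has mean $m/(\pi L)$ and variance at most its mean. With probability at least $0.98$, the matrix $A^*A$ thus has at least $m/(2\pi L)$ eigenvalues in $[0,1]$, and $\|z_*\|^2\ge cm/L$. Together with Markov's inequality, this shows that with probability at least $0.9$, (A) holds and
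$$\|z_*\|^2+\|Az_*\|^2\le C_0\|z_*\|^2$$
for a universal $C_0$. In particular, $\|(I-\rho U)z_*\|\le C\|z_*\|/L$.

Take $\varepsilon_0=1/(8C_0)$. Precision $\varepsilon_0$ gives $\|\sqrt2x_2-z_*\|\le\|z_*\|/2$, so
$$\tfrac12\|z_*\|\le|z^*z_*|=|z^*X(I-\rho U)z_*|\le C\|X^*z\|\,\|z_*\|/L.$$
Eq. (4) follows from $X+X^*-I=(1-\rho^2)XX^*$ and $1-\rho^2\ge1/L$. ∎

### A.2 The proximal oracle

The exact answer to a call is the projection of $(x'+\theta b)/(1+\theta)$ on $F$. Dividing this point by $1+\|x'\|$ gives a pair $(v',v)$ of norm at most one, whose projection is $\frac12(v'+Hv,\ H^*v'+v)$. A call thus amounts to two products.

Number the products $i=1,\dots,2q$. Product $i$ applies $H_{[i]}$ to a query $v_i$ of norm at most one, where $H_{[i]}=H$ for odd $i$ and $H_{[i]}=H^*$ for even $i$. We answer it with
$$H_{[i]}\tilde v_i+\sigma\omega_i',\qquad\text{where }\ \tilde v_i=v_i+\sigma\omega_i,\quad\sigma=2^{-B-2},$$
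and the $\omega_i,\omega_i'$ are independent Gaussian vectors of $\mathbb C^m$. These answers are admissible in (B) whenever all the noise vectors have norm at most 2.

Let $e_i=\tilde v_i$ for odd $i$, and $e_i=H^*\tilde v_i$ for even $i$.

**Lemma 5.** *The $e_i$ are almost surely linearly independent. Let $\mathcal G$ be the event that all the noise vectors have norm at most 2 and that $[e_1,\dots,e_{2q}]$ has smallest singular value at least $\sigma/2$. Then $\mathbb P(\mathcal G)\ge1-e^{-cm}$.*

*Proof.* Condition on the instance and the seed. The run depends on the noise only through the sums $\omega_i+H_{[i]}^*\omega_i'$. These are independent of the differences $\omega_i-H_{[i]}^*\omega_i'$. Hence $[e_1,\dots,e_{2q}]=E_0+\sigma\Xi$, where $\Xi$ is independent of $E_0$ and has independent complex Gaussian entries of variance $1/(2m)$.

Project on a subspace of dimension $m-2q$ orthogonal to the range of $E_0$. What remains is $\sigma$ times an $(m-2q)\times2q$ Gaussian matrix. As $q/m$ is small, that matrix has smallest singular value at least $1/2$ except with probability $e^{-cm}$. The bound on the norms is standard. ∎

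### A.3 The martingale

Let $\mathcal F_0$ be generated by $\xi$, $b$, the seed and all the $\omega_i$. Let $\mathcal F_j$ contain in addition $H_{[i]}\tilde v_i$ and $\omega_i'$ for $i\le2j$. It determines the run until the answer to call $j+1$.

Let $V_j=\mathrm{span}(e_1,\dots,e_{2j})$, and let $P_j$ and $P_j'$ be the orthogonal projections on $V_j$ and $UV_j$. Each product prescribes $H$ on one more direction. By induction and invariance of Haar measure, as in [8, 9], *given $\mathcal F_j$, the matrix $H$ is uniform among the unitary matrices with the known restriction to $V_j$*. The same holds between the two products of a call.

Call $j$ defines four unit vectors, in the following order.

1. $w_j$ is the normalized component of $\tilde v_{2j-1}$ orthogonal to $V_{j-1}$.
2. $g_j=Uw_j$.
3. $g_j'$ is the normalized component of $Q\tilde v_{2j}$ orthogonal to $UV_{j-1}+\mathbb Cg_j$.
4. $w_j'=U^*g_j'$.

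The vectors $w_i,w_i'$, $i\le j$, form an orthonormal basis of $V_j$. The vectors $w_j$ and $g_j'$ are determined by what precedes them. The vectors $g_j$ and $w_j'$ are *fresh*: given what precedes it, each is uniform on the unit sphere of a subspace of complex dimension at least $m/2$.

Given $\mathcal F_j$, the law of $U$ is invariant under $U\mapsto U(P_j+\lambda(I-P_j))$ for $|\lambda|=1$. The corresponding resolvent is analytic in $\lambda$ on the closed unit disc. By the mean value property,
$$X_j:=\mathbb E[X\mid\mathcal F_j]=(I-\rho UP_j)^{-1}.$$
In particular, $X_0=I$ and $\|X_j\|\le L$. Direct multiplication gives
$$X_j+X_j^*-I=X_j^*(I-\rho^2P_j)X_j=X_j(I-\rho^2P_j')X_j^*.$$
Thus $\phi_j=\mathrm{tr}(X_j+X_j^*-I)$ is a non-negative martingale with $\phi_0=m$. Moreover,
$$\|\Psi\|^2\le2L\ \text{ and }\ \|\Psi\|_F^2\le\phi_j\qquad\text{for }\ \Psi=(I-P_j)X_j\ \text{ and }\ \Psi=X_j(I-P_j'). \tag{5}$$

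Finally, let $\Theta_j=(I-P_j)X_j(I-P_j')$ and $\Theta_j^0=(I-P_j)(I-P_j')$. If $g\perp UV_j$, then $x=X_jg$ satisfies $x=g+\rho UP_jx$. Hence $\|x\|^2=\|g\|^2+\rho^2\|P_jx\|^2$, and $\|(I-P_j)x\|\le\|g\|$. As $X_j-I$ has rank at most $2q$, we get
$$\|\Theta_j\|\le1,\qquad\|\Theta_j-\Theta_j^0\|\le2,\qquad\|\Theta_j-\Theta_j^0\|_F^2\le8q. \tag{6}$$

## B Proof that Products Require Many Reads

**Lemma 6.** *There is a universal $c_2>0$ such that the following holds for $0<\bar\alpha<1$ and $M\le s$. A procedure receives independent Gaussian vectors $\zeta_1,\dots,\zeta_M$ of $\mathbb C^m$, independent of $\xi$, and may use further independent randomness. It adaptively reads at most $c_2\bar\alpha^2N/\ell$ coordinates of $\xi$, and outputs $y_1,\dots,y_M$ of norm at most one. Then*
$$\mathbb P\big(\mathrm{Re}\,y_\mu^*Q\zeta_\mu\ge\bar\alpha\ \text{ for all }\mu\big)\le\exp(-c_2\bar\alpha^2Mm).$$

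*Proof.* We may assume that the procedure is deterministic and never repeats a read. Let $Y$ and $Z$ have columns $y_\mu$ and $\zeta_\mu$.

**Bound in expectation.** Given $Z$, the conditional expectations of $Q\zeta_\mu$ after the successive reads form a martingale. It starts at zero by Lemma 3. Let $\bar y_\mu$ be its last value. Applying the one-dimensional Gaussian Poincaré inequality and Jensen's inequality to each increment gives
$$\mathbb E\|\bar y_\mu\|^2\le\mathbb E\sum_{l\text{ read}}\|(\partial_lQ)\zeta_\mu\|^2\le\frac{c_2\bar\alpha^2N}{\ell}\ \mathbb E\max_l\|(\partial_lQ)\zeta_\mu\|^2.$$
We have $\|\partial_lQ\|_F^2\le36/s$, and $\zeta_\mu$ is independent of $\xi$. Gaussian tails then bound the expected maximum by $C\ell/(sm)$. Since $N=4sm$,
$$\mathbb E\,\mathrm{Re}\,\mathrm{tr}(Y^*QZ)\le\sum_\mu\mathbb E\|\bar y_\mu\|\le C\sqrt{c_2}\,\bar\alpha M. \tag{7}$$
This holds for every procedure with the stated budget.

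**Bound in probability.** Let $p>0$ be the probability in the statement. List the real coordinates of $\sqrt{2m}\,Z$, then the coordinates of $\xi$ in the order read, then the unread ones. Each index is determined by the earlier values. The list is therefore a standard Gaussian vector, and it determines $(Z,\xi)$. Let $\Phi$ be the triangular map to the law of the list conditioned on success.

Define a second procedure on a new Gaussian input $(Z',\xi')$. It simulates the first procedure and reads the coordinates requested, but passes on the values transformed by $\Phi$. This is possible because $\Phi$ is triangular. Continuing through the unread coordinates defines a pair $(Z,\xi)$ on which the first procedure succeeds almost surely, with the same output $Y$. Moreover,
$$\mathbb E\big[2m\|Z-Z'\|_F^2+\|\xi-\xi'\|^2\big]\le2\log(1/p).$$

Split $Z'$ into $s\times M$ blocks $Z'_h$ matching the blocks of $Q$. As $s\ge\max\{M,\ell\}$, we have $\mathbb E\max_h\|Z_h'\|^2\le Cs/m$. By Lemma 3 and the Cauchy–Schwarz inequality,
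$$\mathbb E\|Q(\xi)Z-Q(\xi')Z'\|_F\le\mathbb E\Big[\|Z-Z'\|_F+\tfrac{6}{\sqrt s}\|\xi-\xi'\|\max_h\|Z_h'\|\Big]\le C\sqrt{\log(1/p)/m}.$$
Now apply Eq. (7) to the second procedure, and use $\|Y\|_F\le\sqrt M$:
$$\bar\alpha M\le\mathbb E\,\mathrm{Re}\,\mathrm{tr}(Y^*Q(\xi)Z)\le C\sqrt{c_2}\,\bar\alpha M+C\sqrt{M\log(1/p)/m}.$$
The claim follows for $c_2$ small enough. ∎

## C Proof that Earlier Calls Do Not Replace Reads

With $C_1$ a universal constant fixed in Step 3 below, set
$$\alpha=\frac1{9\ell^2},\quad\bar\alpha=\frac\alpha{15},\quad\kappa=\frac{c_2\bar\alpha^2}{11},\quad M=\Big\lceil\frac{C_1S}{\kappa m}\Big\rceil,\quad t=\Big\lfloor\frac{c_2\bar\alpha^2N}{\ell M}\Big\rfloor .$$
For $c_0$ small, we have $M\le s$ and $t\ge cNd/(S\ell^9)$. Also $qB\le Cc_0\kappa m$, so each factor $e^{O(qB)}$ below is at most $e^{\kappa m}$.

For $1\le j\le q$, let $j^+\in[j,q]$ be the last call such that at most $t$ reads occur between calls $j$ and $j^+$. It is a stopping time.

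**Lemma 7.** *Fix $j\ge1$, and let $r$ be an $\mathcal F_j$-measurable unit vector orthogonal to $V_j$. Then*
$$\mathbb P\big(\mathcal G\ \text{ and }\ \|P_{j^+}Ur\|>\alpha\big)\le e^{-\kappa m}.$$

*Proof.* Suppose not. We build a procedure that contradicts Lemma 6. Put $u=Hr$ and $\delta=\sigma/d^2$.

**Step 1: fixing the coefficients.** On the event in the statement, some unit vector $y=\sum_{i\le2j^+}a_ie_i$ satisfies $\mathrm{Re}\,y^*Qu>\alpha$. By the definition of $\mathcal G$, we have $\|a\|\le2/\sigma$. Pad $a$ with zeros, and round its real and imaginary parts to multiples of $d^{-2}$. This moves $y$ by at most $1/d$, and leaves $e^{O(qB)}$ possible vectors $a$.

There is thus a deterministic $a\in\mathbb C^{2q}$, with $\|a\|\le3/\sigma$, such that $y=\sum_{i\le2j^+}a_ie_i$ satisfies
$$\max_i\|\omega_i\|\le2,\qquad\|y\|\le2,\qquad\mathrm{Re}\,y^*Qu\ge\alpha/2 \tag{8}$$
with probability at least $e^{-2\kappa m}$. The part $y^{\rm old}=\sum_{i\le2j}a_ie_i$ is $\mathcal F_j$-measurable. It has norm at most $d/\sigma$ under Eq. (8).

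**Step 2: many continuations.** For distinct unit vectors $u,u'$, let
$$O(u,u')=I-\frac{(u-u')(u-u')^*}{(u-u')^*u}.$$
The denominator has real part $\|u-u'\|^2/2$. It follows that $O(u,u')$ is unitary, and that it is a Lipschitz function of $(u,u')$ on $\{\|u-u'\|\ge1/2\}$. It maps $u$ to $u'$ and fixes the vectors orthogonal to $u-u'$.

Draw new independent Gaussian vectors $\zeta_1,\dots,\zeta_M$. Write $\zeta_\mu=\varrho_\mu u_\mu+p_\mu$, where $p_\mu\in HV_j$, $\varrho_\mu>0$, and $u_\mu$ is a unit vector orthogonal to $HV_j$. Set $H_\mu=O(u,u_\mu)H$.

Given $\mathcal F_j$, $u$ and $u_\mu$, the matrix $H_\mu$ is uniform among the unitary matrices that agree with $H$ on $V_j$ and map $r$ to $u_\mu$. Since $u_\mu$ is uniform on its sphere, $H_\mu$ and $H$ have the same law given $\mathcal F_j$.

Continuation $\mu$ resumes the run after call $j$, with $H_\mu$ in place of $H$ and with its own new noise vectors $\omega_i'$. Together with the common past, it has the law of the original run. Let $y_\mu$ be its vector $y$. Call the continuation *good* if $(y_\mu,u_\mu)$ satisfies Eq. (8) and
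$$\|u-u_\mu\|\ge1,\qquad\varrho_\mu\ge1/2,\qquad\|p_\mu\|\le\delta. \tag{9}$$

The first condition fails with probability at most $e^{-cm}$. The other two are independent of $u_\mu$ and of the run, and they hold with probability at least $\frac12(\delta/3)^{4q}=e^{-O(qB)}$. Each continuation is therefore good with probability at least $e^{-4\kappa m}$. Given $(\mathcal F_j,H)$, the continuations are independent and identically distributed. By Jensen's inequality, all are good with probability at least $e^{-4\kappa Mm}$.

**Step 3: fixing what is needed from the past.** Consider the triple formed by

- the state after call $j$;
- the nearest point $\hat u$ to $u$ in a fixed $\delta$-net of the unit sphere;
- the nearest point $\hat y$ to $y^{\rm old}$ in a fixed $\delta$-net of the ball of radius $d/\sigma$.

It takes at most $2^{2S}e^{O(dB)}\le e^{C_1S}\le e^{\kappa Mm}$ values. We fix a value such that, with probability at least $e^{-5\kappa Mm}$, the triple has this value and all continuations are good.

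**Step 4: simulation.** Our procedure receives $\zeta_1,\dots,\zeta_M$. Its own randomness consists of $H$, $b$, the seed and the noise, which are independent of $\xi$ and of the $\zeta_\mu$. For each $\mu$, it starts the algorithm from the fixed state and answers its calls using
$$\hat H_\mu=O\big(\hat u,\ \zeta_\mu/\|\zeta_\mu\|\big)H .$$
It stops before read $t+1$, or when the algorithm ends. It forms $\hat y_\mu$ as in Step 1, with $\hat y$ in place of $y^{\rm old}$ and $\hat H_\mu$ in place of $H_\mu$. It outputs $\hat y_\mu/\max\{3,\|\hat y_\mu\|\}$. Each entry of $K$ depends on at most one coordinate of $\xi$, so at most $Mt$ coordinates are read.

Condition on $\mathcal F_j$, $H$ and the $\zeta_\mu$. Suppose that the triple has the fixed value, that $\max_i\|\omega_i\|\le2$, and that Eq. (9) holds for all $\mu$. Then $\|\hat H_\mu-H_\mu\|\le C\delta$.

After identical earlier answers, the next true and simulated answers are Gaussian with covariance $\sigma^2I/m$, and their means differ by at most $C\delta$. There are at most $2qM$ answers. The likelihood ratio of the true answer sequence to the simulated one thus has second moment at most
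$$\exp(CqMm\,\delta^2/\sigma^2)\le2.$$
By Cauchy–Schwarz, a set of answer sequences of true probability $p$ has simulated probability at least $p^2/2$.

Apply this to the sequences that make all continuations good. On such a sequence, $\|\hat y_\mu-y_\mu\|\le\delta+C\delta d/\sigma\le C/d$. Hence $\|\hat y_\mu\|\le3$, and
$$\mathrm{Re}\,\hat y_\mu^*Q\zeta_\mu\ge\tfrac12(\alpha/2-C/d)-3\delta\ge\alpha/5=3\bar\alpha.$$
Averaging over the conditioning with Jensen's inequality, the procedure succeeds with probability at least $\frac12e^{-10\kappa Mm}$. Lemma 6 bounds this probability by $e^{-11\kappa Mm}$, a contradiction. ∎

**Corollary 8.** *Except with probability $d^{-2}$, for all $1\le j\le q$,*
$$\|P_{j^+}U(I-P_j)UP_j\|\le2\alpha,\qquad\|P'_{j^+}U^*(I-P_j')U^*P_j'\|\le2\alpha. \tag{10}$$

*Proof.* The range of $(I-P_j)UP_j$ is $\mathcal F_j$-measurable, orthogonal to $V_j$, and of complex dimension at most $2q$. Apply Lemma 7 to a $1/2$-net of its unit sphere, with at most $5^{4q}$ points.

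The proof of Lemma 7 applies equally with $(H,Q,e_i)$ replaced by $(H^*,Q^*,He_i)$, since $Q(\xi)^*=Q(-\xi)$. Conjugating the resulting bound by $Q$ gives the second inequality. The total failure probability is at most $e^{-cm}+2q5^{4q}e^{-\kappa m}\le d^{-2}$. ∎

## D Proof that Each Stage Makes Little Progress

### D.1 Triangular contractions

We use the dyadic splitting familiar from bounds on triangular truncation.

**Lemma 9.** *Let $T$ be strictly lower triangular, of size at most $2^{\ell-1}$, with $\|T\|\le1$. Suppose that $\|T(I-\Pi)T\Pi\|\le\ell^{-2}$ for every projection $\Pi$ on an initial segment of coordinates. Then $\|(I-T)^{-1}\|\le2\ell$.*

*Proof.* By triangularity, the hypothesis passes to every diagonal block on consecutive indices. Cut the indices in half and write $T=T_0+T_1$, where $T_0$ is block diagonal and $T_1=(I-\Pi)T\Pi$. Then $\|TT_1\|\le\ell^{-2}$, and
$$T^{h+1}=TT_0^h+\sum_{i=0}^{h-1}T^{h-i}T_1T_0^i,\qquad\text{so}\qquad\|T^{h+1}\|\le\|T_0^h\|+h\ell^{-2}.$$
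Blocks of size one are zero. By induction, a block of size at most $2^h$ has its $(h+1)$-th power bounded by $h(h+1)/(2\ell^2)$. Thus $\|T^\ell\|\le1/2$, and the Neumann series gives the claim. ∎

### D.2 Fresh vectors

Let $k=\lceil m/L\rceil$, so that $\ell/(4c_0)\le k\le2m/L$. Let $\eta=C_2/\sqrt L$, for a large universal constant $C_2$. For $c_0$ small, $\eta\le1/(32\ell^2)$.

**Lemma 10.** *Fix $j<q$ and an $\mathcal F_j$-measurable $m\times m$ matrix $\Psi$. Let $W,G,W',G'$ have columns $w_i,g_i,w_i',g_i'$, for $j<i\le\min\{j+k,q\}$. With probability at least $1-Ce^{-k}$:*

*(a) the upper triangular parts of $W^*G$ and $G'^*W'$, diagonal included, have norm at most $\eta$;*

*(b) $\|W'^*\Psi G\|\le\eta\|\Psi\|$;*

*(c) $\|\Psi G\|$ and $\|W'^*\Psi\|$ are at most $C\|\Psi\|_F/\sqrt m+\eta\|\Psi\|$.*

*Proof.* Given what precedes it, a fresh vector $v$ satisfies $\mathbb Ee^{\mathrm{Re}\,x^*v}\le e^{\|x\|^2/(2m)}$ for all $x$.

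For fixed unit vectors $a,a'$, the bilinear form of the upper part of $W^*G$ is
$$\sum_ia_i'\Big(\sum_{l\le i}a_lw_l\Big)^*g_i.$$
Each inner sum has norm at most one and precedes $g_i$. The real part is therefore sub-Gaussian with variance proxy $1/m$. A union bound over two $1/4$-nets, each with at most $9^{2k}$ points, bounds the norm by $C\sqrt{k/m}$. The matrix $G'^*W'$ is treated in the same way, which proves (a).

For (b), split the entries $w_l'^*\Psi g_i$ into those with $l<i$ and those with $l\ge i$. In each part the later vector is fresh, so the same argument applies.

For (c), the vectors $Ga$ and $W'a$ are sub-Gaussian with variance proxy $1/m$. Apply [22] with $x=Ck$, and take a union bound over a net. ∎

### D.3 One stage

**Lemma 11.** *Except with probability $1/d$, the following holds. Whenever $0\le j<j'\le\min\{j+k,(j+1)^+\}$ and $\phi_j\le100m$,*
$$\|X_{j'}-X_j\|\le C\ell^2\sqrt L.$$

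*Proof.* Assume Eq. (10). Assume also Lemma 10 for every $j$, with each of
$$\Psi=I,\quad\Theta_j,\quad\Theta_j-\Theta_j^0,\quad(I-P_j)X_j,\quad X_j(I-P_j').$$
This fails with probability at most $d^{-2}+Cqe^{-k}\le1/d$. Restrict $W,G,W',G'$ to the calls in $(j,j']$, which preserves all the bounds. The columns of $W,W'$ are orthogonal to $V_j$, and those of $G,G'$ to $UV_j$.

We have $UP_{j'}=UP_j+GW^*+G'W'^*$. The Woodbury identity gives
$$X_{j'}-X_j=\rho\,X_j[G,G']\,(I-\Gamma)^{-1}[W,W']^*X_j,\qquad\Gamma=\rho\,[W,W']^*\Theta_j[G,G']. \tag{11}$$
Write $\Gamma$ in $2\times2$ block form. By Eq. (6) and Lemma 10(b), we have $\|\Gamma\|\le1$ and $\|\Gamma_{21}\|\le\eta$.

**Diagonal blocks.** Let $D=W^*G=W^*UW$. For $i\in(j,j']$, let $\Pi$ project on the indices up to $i$. Then
$$D(I-\Pi)D\Pi=W^*U\big[(I-P_i)-(I-P_{j'})-W'(I-\Pi)W'^*\big]UW\Pi.$$
Since $j'\le i^+$, Eq. (10) at $i$ bounds the first term by $2\alpha$. Eq. (10) at $j'$ bounds the second by $2\alpha$. The third is at most $\|W'^*G\|\le\eta$.

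Let $T$ be the strictly lower part of $D$, divided by $1+\eta$. By Lemma 10(a), $\|T\|\le1$ and $\|T-D\|\le2\eta$. Hence $\|T(I-\Pi)T\Pi\|\le4\alpha+5\eta\le\ell^{-2}$, and Lemma 9 gives $\|(I-T)^{-1}\|\le2\ell$.

Next, $D=W^*\Theta_j^0G$. By Eq. (6) and Lemma 10(c),
$$\|\Gamma_{11}-T\|\le1/L+C\sqrt{q/m}+4\eta\le1/(4\ell).$$
Therefore $\|(I-\Gamma_{11})^{-1}\|\le4\ell$. The same argument with $D=G'^*U^*G'$, using the second inequality of Eq. (10), gives $\|(I-\Gamma_{22}^*)^{-1}\|\le4\ell$.

**The full inverse.** Let $\Sigma=(I-\Gamma)^{-1}$. By the Schur complement formula,
$$\Sigma_{11}=\big(I-\Gamma_{11}-\Gamma_{12}(I-\Gamma_{22})^{-1}\Gamma_{21}\big)^{-1}.$$
The last term has norm at most $4\ell\eta\le1/(8\ell)$, so $\|\Sigma_{11}\|\le8\ell$. Likewise $\|\Sigma_{22}\|\le8\ell$. The off-diagonal blocks satisfy
$$\|\Sigma_{12}\|=\|\Sigma_{11}\Gamma_{12}(I-\Gamma_{22})^{-1}\|\le32\ell^2,\qquad\|\Sigma_{21}\|=\|(I-\Gamma_{22})^{-1}\Gamma_{21}\Sigma_{11}\|\le32\ell^2\eta.$$

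**Outer factors.** By Eq. (5), Lemma 10(c) and $\phi_j\le100m$,
$$\|X_jG\|\le C,\qquad\|W'^*X_j\|\le C,\qquad\|X_jG'\|\le\sqrt{2L},\qquad\|W^*X_j\|\le\sqrt{2L}.$$
In Eq. (11), the blocks $\Sigma_{11}$ and $\Sigma_{22}$ thus contribute at most $C\ell\sqrt L$. The block $\Sigma_{12}$ contributes at most $C\ell^2$, and $\Sigma_{21}$ at most $C\ell^2\eta L\le C\ell^2\sqrt L$. ∎

## E Proof of Theorem 1

Define stopping times by $j_0=0$ and $j_{e+1}=\min\{j_e+k,(j_e+1)^+\}$, with $j_{e+1}=q$ once $j_e=q$. Every stage $(j_e,j_{e+1}]$ before the last either has $k$ calls, or has more than $t$ reads between its first call and the first call of the next stage. Thus $j_E=q$ for
$$E=\lfloor q/k+R/t\rfloor+1\le Cc_0L/\ell^5.$$
The inequality uses the assumed upper bounds on $q$ and $R$, and $L\ge\ell^5/c_0$.

By optional stopping, the matrices
$$\Delta_e=\mathbf 1\{\phi_{j_e}\le100m\}\,(X_{j_{e+1}}-X_{j_e})$$
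are martingale differences. They are always bounded by $2L$, so Lemma 11 gives $\mathbb E\|\Delta_e\|^2\le C\ell^4L+4L^2/d\le C\ell^4L$. By Eq. (3),
$$\mathbb E\Big\|\sum_{e<E}\Delta_e\Big\|^2\le C\ell^5LE\le Cc_0L^2.$$

By the maximal inequality for non-negative martingales, $\max_j\phi_j\le100m$ with probability at least $0.99$. In that case the sum equals $X_q-I$. For $c_0$ small enough, it follows that
$$\mathbb P\big(\|X_q\|\le c_1L/40\big)\ge0.98.$$

Let $z$ be the unit vector obtained from the output as in Lemma 4, or a fixed unit vector if $x_2=0$. It is $\mathcal F_q$-measurable. The variable $z^*(X+X^*-I)z$ is non-negative, and its conditional expectation given $\mathcal F_q$ is at most $2\|X_q\|$. By Markov's inequality, Eq. (4) holds with probability at most $0.02+0.05$.

On the other hand, with probability at least $0.89$, the instance is as in Lemma 4 and the noise is admissible. For each such instance and noise, the algorithm reaches precision $\varepsilon_0$ with probability at least $1/2$ over its seed. Hence Eq. (4) holds with probability at least $0.44$. This contradiction proves the theorem. ∎
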